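# Zero-Shot Domain Adaptation: A Proof by Shared Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear predictor trained only on source domains can be accurate on a target domain, even when the target has features that no source exhibits. The multi-source generalization theorem of Blitzer et al. [2009] quantifies this. Given a lossless projection for each domain, it bounds the target risk by an effective dimension divided by the number of source labels.

This note gives a short, self-contained proof of that theorem, including its equality case. For each source input we write down a point of the shared subspace that can stand in for it. The estimator is then ordinary least squares on the target domain, and the bound is the variance of one weighted sum. The proof does not pass through perfect transfer, so one of the theorem's two row rank hypotheses can be deleted. It also yields the single-source bound in the generality for which the original report omits the proof.

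## 1. Introduction

In domain adaptation, the labels come from source distributions and the error is measured on a different target distribution. Blitzer et al. [2009] study a linear model in which this can succeed with no target labels. All domains share one regression function, and each domain has a known projection that preserves that function on its own inputs. Their main result (Theorem 6 of their report) bounds the target risk of an estimator that pools the labels of several sources.

An example conveys our argument. Suppose the source consists of hotel reviews and the target of restaurant reviews. Given a labeled hotel review, imagine paraphrasing it using only vocabulary common to both genres, in such a way that the hotel projection cannot tell the paraphrase from the original. The two then have the same expected rating. But the paraphrase is also a legitimate restaurant review, so we now hold a labeled target example.

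We show that the estimator of Blitzer et al. does exactly this. The paraphrase is given by an explicit formula, and checking it amounts to applying the two projections. After that, the source from which an example came plays no further role.

### 1.1. Related Work

The model, the estimators and the risk bounds are due to Blitzer et al. [2009], who develop the approach further in Blitzer et al. [2011]. The only earlier proof of the multi-source theorem that we know is the original one. It derives an operator constraint between the source and target coefficients, shows by a rank count that this constraint determines the target coefficients, and inverts the resulting relation to find the means of the labels. It then proves unbiasedness, states without proof a matrix inequality for the covariance of the estimator, and converts that inequality to a risk bound using a matrix square root.

We reach the same formula for the label means by exhibiting a point, so we never need a source to determine the target coefficients. The elementary fact behind this, our Equation 2, is their agreement lemma read at a single point. In the statistical step, one vector identity replaces the unbiasedness argument, the matrix inequality and the square root.

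That second step is classical. Treating a least squares prediction as a weighted sum of labels goes back to Gauss [1823], and the resulting trace formula is standard under covariate shift (see, e.g., Xu and Tibshirani [2022, Proposition 1]). Our contribution is the reduction by shared points and the removal of a hypothesis. No result from these works is assumed below.

## 2. The Setting

We use the model and notation of Blitzer et al. [2009]. Each domain $D=d$ is a distribution, with finite second moments, over inputs $X$ in a Euclidean space $\mathcal X$ and labels $Y\in\mathbb R$.

**Assumption 1.** *(Identical Tasks) A single vector $\beta$ satisfies $\mathbb E[Y|X,D=d]=\beta^\top X$ on every domain $d$.*

**Definition** The *principal subspace* $\mathcal X_d$ is the smallest subspace that contains $X$ almost surely on domain $d$.

**Assumption 2.** *(Dimensionality Reduction) Every domain $d$ has a projection $\Pi_d$ onto a subspace $\mathcal D_d\subset\mathcal X_d$, and a vector $\beta_d$, with $\mathbb E[Y|X,D=d]=\beta_d^\top\Pi_dX$.*

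Projections need not be orthogonal. We fix any basis of $\mathcal D_d$ and write $\Pi_dx$ and $\beta_d$ as vectors in $\mathbb R^{\dim_d}$, where $\dim_d=\dim\mathcal D_d$.

The two formulas for the conditional mean agree on a subspace that contains $X$ almost surely. That subspace must contain $\mathcal X_d$, so

$$\beta_d^\top\Pi_dx=\beta^\top x\qquad\text{for all }x\in\mathcal X_d. \tag{1}$$

## 3. Transfer Learning

Fix a target $t$. For each source $s$, let $P_{s,t}$ be a projection onto any subspace of $\mathcal X_s\cap\mathcal X_t$, and set

$$M_s=\Pi_sP_{s,t},\qquad M_t=\Pi_tP_{s,t},\qquad M_{s\to t}=M_sM_t^+,\qquad M_{t\to s}=M_{s\to t}^+ .$$

Note that $M_t$ depends on $s$. Here $A^+=VD^{-1}U^\top$ is the pseudoinverse of a matrix with thin singular value decomposition $A=UDV^\top$. This formula shows that

- $AA^+v=v$ for all $v\in\operatorname{range}(A)$;
- $\operatorname{range}(A^+)=\operatorname{range}(A^\top)$ and $\operatorname{range}((A^+)^\top)=\operatorname{range}(A)$.

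We first construct the shared points. We then give the bound for one source, and finally the main theorem, from which that bound follows.

### 3.1. Transfer of a Single Point

**Definition** Vectors $a\in\mathbb R^{\dim_s}$ and $v\in\mathbb R^{\dim_t}$ are *twins* if $a=\Pi_su$ and $v=\Pi_tu$ for some point $u\in\mathcal X_s\cap\mathcal X_t$.

By Equation 1, twins receive the same prediction:

$$\beta_s^\top a=\beta^\top u=\beta_t^\top v. \tag{2}$$

**Lemma 3.** *(Twins)*

*(i) If $v\in\operatorname{range}(M_t)$, then $M_{s\to t}v$ and $v$ are twins.*

*(ii) If $M_{s\to t}$ has full row rank, then $a$ and $M_{t\to s}a$ are twins for every $a\in\mathbb R^{\dim_s}$.*

*Proof.* (i) The point $u=P_{s,t}M_t^+v$ lies in $\mathcal X_s\cap\mathcal X_t$. It has $\Pi_su=M_{s\to t}v$ and $\Pi_tu=M_tM_t^+v=v$.

(ii) The vector $v=M_{s\to t}^+a$ satisfies $M_{s\to t}v=a$, by the rank hypothesis. It lies in $\operatorname{range}(M_{s\to t}^\top)\subset\operatorname{range}((M_t^+)^\top)=\operatorname{range}(M_t)$, so (i) applies. □

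### 3.2. Training with a Single Source

Here and in the next subsection, the training set is $(x_1,y_1),\dots,(x_n,y_n)$. The inputs are fixed and the labels are drawn independently. If example $i$ comes from source $s$, then $y_i$ has law $\Pr[Y|X=x_i,D=s]$. As usual with fixed inputs, hypotheses on the conditional mean and variance are understood to hold at each $x_i$. The target covariance and risk are

$$\Sigma_t=\mathbb E[(\Pi_tX)(\Pi_tX)^\top|D=t],\qquad \mathrm{Risk}_t(\hat\beta_t)=\mathbb E\big[((\hat\beta_t-\beta_t)^\top\Pi_tX)^2\,\big|\,D=t\big],$$

where $X$ is a fresh target input.

When all examples come from one source $s$, Blitzer et al. fit least squares on the source and transfer the coefficients:

$$\widehat\Sigma_s=\frac1n\sum_i(\Pi_sx_i)(\Pi_sx_i)^\top,\qquad \hat\beta_s=\widehat\Sigma_s^{-1}\Big(\frac1n\sum_iy_i\Pi_sx_i\Big),\qquad \hat\beta_t^\top=\hat\beta_s^\top M_{s\to t}. \tag{3}$$

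**Corollary 4.** *(Generalization) Under Assumptions 1 and 2, let $M_t$ have full row rank, let $\widehat\Sigma_s$ be invertible, and let $\mathrm{Var}(Y|X,D=s)\le1$. Then the estimator of Equation 3 satisfies*

$$\mathbb E[\mathrm{Risk}_t(\hat\beta_t)]\le\frac{\operatorname{trace}(M_{s\to t}^\top\widehat\Sigma_s^{-1}M_{s\to t}\Sigma_t)}{n},$$

*with equality if the conditional variance equals 1.*

This is Corollary 5 of the original report, which sketches a proof under the additional condition that $M_{s\to t}$ has full row rank. The pointwise bound of Theorem 5 below gives the general case.

*Proof.* Since $M_t$ is onto, Lemma 3(i) and Equation 2 give $\beta_t^\top v=\beta_s^\top M_{s\to t}v$ for every $v$. Hence

$$(\hat\beta_t-\beta_t)^\top v=(\hat\beta_s-\beta_s)^\top M_{s\to t}v .$$

Apply Theorem 5 with $s$ as both source and target, and with $P_{s,s}$ projecting onto $\mathcal X_s$. The matrix $\Pi_sP_{s,s}$ is onto because $\mathcal D_s\subset\mathcal X_s$. Thus $M_{s\to s}=I$, and the theorem's estimator is $\hat\beta_s$. Equation 5, at the vector $M_{s\to t}v$, bounds the mean square of the display by $v^\top M_{s\to t}^\top\widehat\Sigma_s^{-1}M_{s\to t}v/n$, with equality for unit variance. Now average over $v=\Pi_tX$. □

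### 3.3. Training with Multiple Sources

Now let the examples come from a set $\mathcal S$ of sources, which may contain $t$. For an example $i$ from source $s$, put $z_i=M_{t\to s}\Pi_sx_i$. The estimator of Blitzer et al. (their Equations 8 and 9, written as sums over examples) is

$$\widehat\Sigma_{\mathcal S}=\frac1n\sum_iz_iz_i^\top,\qquad \hat\beta_t=\widehat\Sigma_{\mathcal S}^{+}\Big(\frac1n\sum_iy_iz_i\Big). \tag{4}$$

**Theorem 5.** *(Multi-Source Generalization) Under Assumptions 1 and 2, let $\widehat\Sigma_{\mathcal S}$ be invertible. For each $s\in\mathcal S$, let $M_{s\to t}$ have full row rank and let $\mathrm{Var}(Y|X,D=s)\le1$. Then the estimator of Equation 4 satisfies*

$$\mathbb E\big[((\hat\beta_t-\beta_t)^\top v)^2\big]\le\frac{v^\top\widehat\Sigma_{\mathcal S}^{-1}v}{n}\qquad\text{for all }v\in\mathbb R^{\dim_t}, \tag{5}$$

*and consequently*

$$\mathbb E[\mathrm{Risk}_t(\hat\beta_t)]\le\frac{\operatorname{trace}(\widehat\Sigma_{\mathcal S}^{-1}\Sigma_t)}{n}. \tag{6}$$

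*The expectations are over the training labels. Both bounds are equalities if all the conditional variances equal 1.*

Equation 6 and its equality case are Theorem 6 of the original report, which also assumes that $M_t$ has full row rank. That hypothesis asks each source to determine $\beta_t$ by itself. Here it is enough that the sources do so together, through the invertibility of $\widehat\Sigma_{\mathcal S}$.

*Proof.* If example $i$ comes from source $s$, then $\Pi_sx_i$ and $z_i$ are twins by Lemma 3(ii). So Equation 2 gives $\mathbb E[y_i]=\beta_s^\top\Pi_sx_i=\beta_t^\top z_i$.

Fix $v$ and define the weights $w_i=z_i^\top\widehat\Sigma_{\mathcal S}^{-1}v/n$. The two halves of Equation 4 give

$$v=\sum_iw_iz_i,\qquad \hat\beta_t^\top v=\sum_iw_iy_i .$$

Therefore $(\hat\beta_t-\beta_t)^\top v=\sum_iw_i(y_i-\mathbb E[y_i])$. By independence, the mean square of this sum is

$$\sum_iw_i^2\,\mathrm{Var}(y_i)\;\le\;\sum_iw_i^2\;=\;\Big(\sum_iw_iz_i\Big)^{\!\top}\frac{\widehat\Sigma_{\mathcal S}^{-1}v}{n}\;=\;\frac{v^\top\widehat\Sigma_{\mathcal S}^{-1}v}{n},$$

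with equality when every variance is 1. This is Equation 5. Since $v^\top\widehat\Sigma_{\mathcal S}^{-1}v=\operatorname{trace}(\widehat\Sigma_{\mathcal S}^{-1}vv^\top)$, averaging over $v=\Pi_tX$ gives Equation 6. □

**Remark 1.** *(Other Twins) The proof uses the definition of $z_i$ only to know that it is a twin of $\Pi_sx_i$. Equations 5 and 6 therefore hold for least squares on any fixed choice of twins with $\widehat\Sigma_{\mathcal S}$ invertible, with no row rank hypotheses.*

## 4. Examples

The first example shows that deleting the hypothesis on $M_t$ enlarges the scope of the theorem. The second shows that the hypothesis on $M_{s\to t}$ cannot also be deleted. In both, $Y$ is $\beta^\top X$ plus independent noise of mean 0 and variance 1, and $P_{s,t}$ is the orthogonal projection onto $\mathcal X_s\cap\mathcal X_t$.

**Example 1.** *(Complementary Sources)* Let $\mathcal X=\mathbb R^3$ and $\beta=(b,c,b+c)$. On the target, $X$ is standard Gaussian and $\Pi_t\xi=(\xi_1+\xi_3)e_1+(\xi_2+\xi_3)e_2$, so $\beta_t=(b,c)$. On source $s\in\{1,2\}$, let $X=e_s$ and $\Pi_s\xi=\xi_se_s$, and draw $n_s\ge1$ labels. The third feature occurs only on the target.

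For each source, $M_t$ has two rows and rank one, so the original hypothesis fails. However, $M_{1\to t}=(1\;\;0)$ and $M_{2\to t}=(0\;\;1)$ have full row rank, and

$$\widehat\Sigma_{\mathcal S}=\frac1n\begin{pmatrix}n_1&0\\0&n_2\end{pmatrix},\qquad \Sigma_t=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

By Theorem 5, the expected risk is exactly $2/n_1+2/n_2$.

**Example 2.** *(An Input with No Twin)* Let $\mathcal X=\mathbb R^2$ and $\beta=(0,b)$. On the target, $X=e_1$ and $\Pi_t\xi=\xi_1e_1$, so $\beta_t=0$. On the single source, $X$ is uniform on $\{e_1,e_1+e_2\}$ and $\Pi_s=I$. The training set contains each of these two inputs $n/2$ times.

Here $M_{s\to t}=(1\;\;0)^\top$ lacks full row rank, and $e_1+e_2$ has no twin. Every $z_i$ equals 1, so Equation 4 returns the average label. Its expected risk is $b^2/4+1/n$, which exceeds the right side $1/n$ of Equation 6 whenever $b\ne0$. Corollary 4 still applies to the estimator of Equation 3, whose expected risk is $2/n$.
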